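\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\rmk}{\vskip .2cm\noindent$\bullet$~~}

\begin{document}

\noindent{\LARGE\bf Weighted-$\bs{\ell_1}$ approximation to $\bs{\ell_0}$ prediction\\[.2cm] under arbitrary weights}

\vskip 1cm

\noindent Weighted-$\ell_1$ regression is a common and inexpensive substitute for subset selection. Taddy (2017) supported the substitution with a deterministic bound on the distance between the two fits. That bound requires every covariate outside the $\ell_0$ support to carry a penalty above the $\ell_0$ entry threshold, and adaptive weights can lose this property through a single false discovery. This article removes the requirement. We bound the distance by a shrinkage term plus the Euclidean norm of the amounts by which the penalties fall short. The second term has constant one and no eigenvalue factor, however collinear the covariates are. The result contains the earlier theorem, with its constant 4 replaced by 1, and for every weight vector there are data on which it is an equality. We also obtain a two-sided version that applies to every design, and a guarantee along the gamma lasso path that assumes nothing about the weights the algorithm produces.
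\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Subset selection, or least squares under an $\ell_0$ penalty, is a natural benchmark for sparse prediction, but it is rarely computable at scale. A cheap alternative is to solve a lasso \citep{tib96} with coefficient-specific penalties $\lambda\omega_j$, using small weights $\omega_j$ where a preliminary fit suggests a large effect. The adaptive lasso \citep{zou06}, one-step estimation \citep{zouli08} and the gamma lasso \citep{taddy17} all have this form.

How much is lost in the substitution? Theorem 3.1 of \citet{taddy17} gives an answer that needs no model for the data. Let $d$ be the root mean square difference between the two fits, and let $S$, of size $s$, be the support selected under $\ell_0$ penalty $\nu$. The theorem states that
\begin{equation}\label{taddy}
\lambda\omega^{\min}_{S^c}>\sqrt{2\nu}
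\quad\Longrightarrow\quad
d^2\le\frac{4\lambda^2\|\bs\omega_S\|^2}{\phi^2(L,S)},
\qquad
L=\frac{\|\bs\omega_S\|/\sqrt s}{\omega^{\min}_{S^c}-\sqrt{2\nu}/\lambda},
\end{equation}
where $\phi^2(L,S)$ is a restricted eigenvalue and $\omega^{\min}_{S^c}$ is the smallest weight outside $S$.

The hypothesis of (\ref{taddy}) is fragile. One spurious covariate with a large preliminary coefficient is enough to violate it, and Section 5 of \citet{taddy17} shows it failing along simulated gamma lasso paths. We prove that, for any nonnegative weights,
\begin{equation}\label{headline}
d~\le~\frac{\lambda\|\bs\omega_S\|}{\phi(L,S,A)}
+\Bigg(\sum_{j\notin S}\big(\sqrt{2\nu}-\lambda\omega_j\big)_+^2\Bigg)^{1/2}.
\end{equation}
Here $A$ collects the covariates that violate the hypothesis, and $L$ is computed without them. The constant $\phi(L,S,A)$ asks only that the coefficients on $S$ be identified, so the columns in $A$ may even be linearly dependent. When $A$ is empty, the sum vanishes and $\phi(L,S,A)\ge\phi(L,S)$.

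Inequality (\ref{headline}) is a special case of our main result, Theorem \ref{main}. Along with it we obtain
\begin{itemize}
\item a {\it two-sided} bound on $d$, finite for every design, response and weight vector;
\item data on which the bounds are {\it attained}, for every weight vector; and
\item a bound along the {\it gamma lasso path} whose hypotheses involve only the design, $S$, and the tuning parameters.
\end{itemize}
The gain comes from using more of the optimality of $S$. The proof of (\ref{taddy}) uses the fact that no single covariate is worth adding to $S$. We use the fact that no set of covariates is worth adding, and apply it to a random set.

Section \ref{sec:setup} defines the estimators. Section \ref{sec:weighted} reviews earlier bounds, proves the results for arbitrary weights, and shows that they are sharp. Section \ref{sec:path} treats the gamma lasso, and Section \ref{sec:disc} concludes.

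\section{Subset and weighted-$\bs{\ell_1}$ estimators}\label{sec:setup}

The data are a response $\bm y\in\mathbb R^n$ and an $n\times p$ design $\bm X$ with columns $\bs\chi_j$. Both are fixed, and both have been divided by $\sqrt n$, so that squared norms are sample averages. Covariates are standardized to satisfy $\|\bs\chi_j\|\le1$, as is also needed for (\ref{taddy}). The $\ell_1$ and $\ell_2$ norms are written $|\cdot|$ and $\|\cdot\|$.

For $\nu>0$ and penalties $w_j=\lambda\omega_j\ge0$, take any minimizers
\begin{align}
\bs\beta^S&\in\arg\min_{\bs\beta}~\tfrac12\|\bm y-\bm X\bs\beta\|^2+\nu\,\#\{j:\beta_j\ne0\},\label{l0}\\
\bs{\hat\beta}&\in\arg\min_{\bs\beta}~\tfrac12\|\bm y-\bm X\bs\beta\|^2+P(\bs\beta),\qquad P(\bs\beta)=\sum_jw_j|\beta_j|.\label{l1}
\end{align}
The weights may depend on the data in any way. The supports of the two solutions are $S$ and $\hat S$, and
\[
d=\|\bm X(\bs{\hat\beta}-\bs\beta^S)\|,\qquad \tau=\sqrt{2\nu},\qquad \varsigma_j=\mr{sign}(\beta^S_j)~~\text{for}~j\in S.
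\]

The matrix $\bm X_S$ has full column rank, since otherwise fewer covariates would give the same fit. Let $\bm H$ project onto its span and put $\bm Q=\bm I-\bm H$. The $\ell_0$ residual is $\bm e=\bm y-\bm X\bs\beta^S=\bm Q\bm y$. For $j\notin S$, write $\bm z_j=\bm Q\bs\chi_j$ and $a_j=\|\bm z_j\|\le1$.

A vector $\bs{\hat\beta}$ solves (\ref{l1}) if and only if its residual $\bm r=\bm y-\bm X\bs{\hat\beta}$ satisfies
\begin{equation}\label{kkt}
|\bs\chi_j'\bm r|\le w_j~~\text{for all }j,\qquad \bs\chi_j'\bm r=w_j\,\mr{sign}(\hat\beta_j)~~\text{whenever }\hat\beta_j\ne0.
\end{equation}
Consequently,
\begin{equation}\label{vi}
\bm r'\bm X(\bs{\hat\beta}-\bs\beta)\ge P(\bs{\hat\beta})-P(\bs\beta)\qquad\text{for every }\bs\beta.
\end{equation}
Take $\bs\beta=\bs\beta^S$ and $\bm v=\bs{\hat\beta}-\bs\beta^S$. Since $\bm r=\bm e-\bm X\bm v$, and $|\hat\beta_j|\ge|\beta^S_j|+\varsigma_jv_j$ on $S$, we get the standard inequality
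\begin{equation}\label{basic}
d^2\le\bm e'\bm X\bm v-\sum_{j\in S}w_j\varsigma_jv_j-\sum_{j\notin S}w_j|v_j|.
\end{equation}

\section{Weighted-$\bs{\ell_1}$ approximation without a minimum weight}\label{sec:weighted}

The usual way to continue from (\ref{basic}) is to bound each $|\bs\chi_j'\bm e|$ separately and absorb it into the penalty. \citet{huang12} develop this argument for weighted penalties and general convex losses. The sharpest forms we know of are those of \citet{sun12}, \citet{dalalyan17} and \citet{vdg18}, who replace the restricted eigenvalue by refined compatibility constants. These are results for the lasso under Gaussian noise, but their arguments transfer to the present problem, where they already reduce the 4 in (\ref{taddy}) to 1. \citet{bellec18} and \citet{vdg18} show that some compatibility factor is unavoidable.

Penalties that do not dominate the noise have also been studied. In analyses of multi-stage relaxation \citep{zhang10,fan18}, covariates with small weights are appended to the support. \citet{blt18} handle penalties below the largest noise correlation by controlling the $\ell_2$ norm of the whole error vector. Either way, the noise that the penalty fails to absorb is amplified by an inverse restricted or sparse eigenvalue. We show that no such amplification occurs when the comparator is the $\ell_0$ fit.

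\subsection{Distance to the $\bs{\ell_0}$ fit}

For $\kappa>0$, $x\ge0$ and $\bs\theta\in[0,\infty)^{S^c}$, define
\begin{equation}\label{gR}
g_\kappa(x)=\max_{0\le b\le x}\big(\tau b-\kappa b^2\big),
\qquad
R(\bs\theta)^2=\sum_{j\notin S:\,a_j>0}\big(\tau-\theta_j/a_j\big)_+^2 .
\end{equation}
The first inequality below is a rescaled form of the result of \citet{soubies15} that their continuous `CEL0' penalty has the same global minimum as the $\ell_0$ penalty. We give a direct proof by Maurey's random sparsification \citep{pisier81}. The second inequality is the consequence on which this section rests.

\begin{lemma}\label{round}
For every $\bm v\in\mathbb R^p$, $\kappa>0$ and $\bs\theta\ge\bm 0$,
\begin{align}
\bm e'\bm X\bm v&\le\kappa\|\bm Q\bm X\bm v\|^2+\sum_{j\notin S}g_\kappa(a_j|v_j|),\label{round1}\\
\bm e'\bm X\bm v&\le\sum_{j\notin S}\theta_j|v_j|+R(\bs\theta)\,\|\bm Q\bm X\bm v\|.\label{round2}
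\end{align}
In (\ref{round2}), the sum defining $R(\bs\theta)$ may be restricted to those $j$ with $v_j\ne0$.
\end{lemma}

\begin{proof}
Let $J\subseteq S^c$ and $\bm f\in\mr{span}\{\bm z_j:j\in J\}$. Then $\bm X\bs\beta^S+\bm f$ lies in the span of $\bm X_{S\cup J}$, so (\ref{l0}) gives $\|\bm e\|^2\le\|\bm e-\bm f\|^2+\tau^2|J|$. That is,
\begin{equation}\label{super}
2\bm e'\bm f\le\|\bm f\|^2+\tau^2|J|.
\end{equation}
Put $x_j=a_j|v_j|$, and let sums run over those $j\notin S$ with $x_j>0$. Include each such $j$ in $J$ independently with probability $\pi_j=\min(1,2\kappa x_j/\tau)$, and set $\bm f=2\kappa\sum_{j\in J}v_j\bm z_j/\pi_j$. Then
\[
\mathbb E\,\bm f=2\kappa\,\bm Q\bm X\bm v,\qquad
\mathbb E\|\bm f\|^2=4\kappa^2\Big[\|\bm Q\bm X\bm v\|^2+\sum_jx_j^2(1/\pi_j-1)\Big].
\]
Take expectations in (\ref{super}), use $\bm Q\bm e=\bm e$, and divide by $4\kappa$:
\[
\bm e'\bm X\bm v\le\kappa\|\bm Q\bm X\bm v\|^2+\sum_j\Big[\kappa x_j^2(1/\pi_j-1)+\frac{\tau^2\pi_j}{4\kappa}\Big].
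\]
The summand is $\tau x_j-\kappa x_j^2$ if $x_j\le\tau/(2\kappa)$ and $\tau^2/(4\kappa)$ otherwise. In both cases it equals $g_\kappa(x_j)$, which proves (\ref{round1}).

For $0\le b\le x_j$,
\[
\tau b-\kappa b^2\le\theta_j|v_j|+(\tau-\theta_j/a_j)b-\kappa b^2\le\theta_j|v_j|+\frac{(\tau-\theta_j/a_j)_+^2}{4\kappa}.
\]
The right side of (\ref{round1}) is therefore at most $\sum_j\theta_j|v_j|+\kappa\|\bm Q\bm X\bm v\|^2+R(\bs\theta)^2/(4\kappa)$, where only indices with $x_j>0$ are needed in $R$. The infimum over $\kappa>0$ gives (\ref{round2}).
\end{proof}

Think of $\theta_j$ as the part of the penalty $w_j$ that is spent on the residual $\bm e$. The remainder, $w_j-\theta_j$, keeps covariate $j$ from standing in for the covariates in $S$. Its effect is measured by a signed version of the weighted compatibility constant of \citet{dalalyan17}.

\begin{definition}\label{Bdef}
The shrinkage bias at $\bs\theta$ is
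\[
B(\bs\theta)=\sup_{\|\bm X\bm v\|\le1}\Big\{\sum_{j\in S}w_j\varsigma_jv_j-\sum_{j\notin S}(w_j-\theta_j)|v_j|\Big\}\in[0,\infty].
\]
Also let $\bm u_0=\bm X_S(\bm X_S'\bm X_S)^{-1}[w_j\varsigma_j]_{j\in S}$, with $\bm u_0=\bm 0$ if $S$ is empty, and put $B_0=\|\bm u_0\|$ and $m_j=\bs\chi_j'\bm u_0$.
\end{definition}

\noindent If $B(\bs\theta)$ is finite then, by homogeneity, the expression in braces is at most $B(\bs\theta)\|\bm X\bm v\|$ for all $\bm v$.

\begin{theorem}\label{main}
Let the design, the response, $\nu>0$ and $\bm w\ge\bm 0$ be arbitrary. For every $\bs\theta\ge\bm 0$ we have $B(\bs\theta)\ge B_0$ and
\begin{equation}\label{mainineq}
d^2~\le~B_0^2+\Big(\sqrt{B(\bs\theta)^2-B_0^2}+R(\bs\theta)\Big)^2~\le~\big(B(\bs\theta)+R(\bs\theta)\big)^2 .
\end{equation}
The sum defining $R(\bs\theta)$ may be restricted to the false discoveries $\hat S\setminus S$.
\end{theorem}

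\begin{proof}
Since $m_j=w_j\varsigma_j$ on $S$, the expression in braces in Definition \ref{Bdef} equals
\begin{equation}\label{split}
\bm u_0'\bm H\bm X\bm v+G(\bm v),\qquad\text{where}\quad G(\bm v)=-\sum_{j\notin S}\big[m_jv_j+(w_j-\theta_j)|v_j|\big].
\end{equation}
Let $C=\sup\{G(\bm v):\|\bm Q\bm X\bm v\|\le1\}\ge0$. Both $G(\bm v)$ and $\bm Q\bm X\bm v$ depend only on $\bm v_{S^c}$. With $\bm v_{S^c}$ fixed, $\bm H\bm X\bm v$ ranges over the whole span of $\bm X_S$ as $\bm v_S$ varies. Because $\|\bm X\bm v\|^2=\|\bm H\bm X\bm v\|^2+\|\bm Q\bm X\bm v\|^2$, it follows that $B(\bs\theta)^2=B_0^2+C^2$. We may assume that this is finite.

Now take $\bm v=\bs{\hat\beta}-\bs\beta^S$. Substitute (\ref{round2}) into (\ref{basic}) and apply (\ref{split}) to $-\bm v$:
\begin{align*}
d^2&\le-\bm u_0'\bm H\bm X\bm v+G(-\bm v)+R(\bs\theta)\|\bm Q\bm X\bm v\|\\
&\le B_0\|\bm H\bm X\bm v\|+\big(C+R(\bs\theta)\big)\|\bm Q\bm X\bm v\|
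~\le~d\,\sqrt{B_0^2+\big(C+R(\bs\theta)\big)^2}.
\end{align*}
This is the first inequality, and the second follows from $C\le B(\bs\theta)$. The last claim holds because $v_j=\hat\beta_j$ outside $S$.
\end{proof}

To recover (\ref{headline}) we need two restricted eigenvalues. The first is the one in (\ref{taddy}).

\begin{definition}
For nonempty $S$ and $A\subseteq S^c$,
\begin{align*}
\phi(L,S)&=\inf\big\{\|\bm X\bm v\|/\|\bm v\|:~\bm v\ne\bm 0,~|\bm v_{S^c}|\le L\sqrt{|S|}\,\|\bm v_S\|\big\},\\
\phi(L,S,A)&=\inf\big\{\|\bm X\bm v\|/\|\bm v_S\|:~\bm v_S\ne\bm 0,~|\bm v_{(S\cup A)^c}|\le L\sqrt{|S|}\,\|\bm v_S\|\big\}.
\end{align*}
\end{definition}

\noindent Comparing cones and denominators shows that $\phi(L,S,A)\ge\phi(L,S\cup A)$. Conditions of the latter kind hold with high probability for many Gaussian designs with $p\gg n$ \citep{raskutti10}.

\begin{corollary}\label{re}
Suppose $s\ge1$, and let $A\subseteq S^c$ contain every $j\notin S$ with $w_j\le\tau$. Put $\underline w=\min_{j\notin S\cup A}w_j$, infinite if there is no such $j$, and $L=\|\bm w_S\|/\{\sqrt s\,(\underline w-\tau)\}$. If $\phi(L,S,A)>0$, then (\ref{headline}) holds.
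\end{corollary}

\begin{proof}
Take $\theta_j=w_j$ on $A$ and $\theta_j=\tau$ on the rest of $S^c$. Since $a_j\le1$, we have $R(\bs\theta)^2\le\sum_{j\notin S}(\tau-w_j)_+^2$. The expression in braces in Definition \ref{Bdef} is at most
\[
\|\bm w_S\|\|\bm v_S\|-\sum_{j\notin S\cup A}(w_j-\tau)|v_j|.
\]
If this is positive, then $\bm v$ lies in the cone defining $\phi(L,S,A)$, and so $\|\bm v_S\|\le\|\bm X\bm v\|/\phi(L,S,A)$. Hence $B(\bs\theta)\le\|\bm w_S\|/\phi(L,S,A)$, and Theorem \ref{main} applies.
\end{proof}

\noindent{\bf Remarks}

\rmk Under the hypothesis of (\ref{taddy}) we can take $A=\emptyset$. The two values of $L$ then agree, and $d^2\le\lambda^2\|\bs\omega_S\|^2/\phi^2(L,S)$.

\rmk The choice $\theta_j=\tau a_j$ makes $R=0$ and gives $d\le B(\tau\bm a)$. This is the weighted compatibility bound, obtained by inserting $|\bs\chi_j'\bm e|\le\tau a_j$ into (\ref{basic}). It also covers the device of enlarging the support, since terms with $w_j<\tau a_j$ enter $B$ with a positive sign. What Theorem \ref{main} adds is the freedom to take $\theta_j<\tau a_j$.

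\rmk The gain from this freedom is unbounded. Suppose that $S$ is empty and all $w_j=\lambda<\tau$. With unit-norm columns, $B(\tau\bm a)=(\tau-\lambda)\sup_{\bm v\ne\bm 0}|\bm v|/\|\bm X\bm v\|$. This diverges as any two columns approach each other, and is infinite when $p>n$. Taking $\bs\theta=\bm w$ instead gives $d^2\le(\tau-\lambda)^2|\hat S|$ on every design.

\rmk There is a gain even for the ordinary lasso with $\lambda>\tau$. Let $\bs\chi_1=(1,0)'$ and $\bs\chi_2,\bs\chi_3=(\cos\eta,\pm\sin\eta)'$ for an acute angle with $\tan(\eta/2)<\tau/\lambda$, and suppose $S=\{1\}$ and $\varsigma_1=1$. The null vector $(2\cos\eta,-1,-1)'$ shows that $B(\tau\bm a)=\infty$. Taking $\theta_j=\lambda(1-\cos\eta)$ gives $B(\bs\theta)=B_0=\lambda$, and so $d^2\le\lambda^2+2\tau^2$.

\rmk Exact solution of (\ref{l0}) is not essential. Suppose $\bs\beta^S$ is the least-squares fit on its own linearly independent support, and its objective is within $\epsilon$ of the minimum. Then (\ref{super}) holds with $2\epsilon$ added on the right. The same proofs give (\ref{round2}) and Theorem \ref{main} with $R^2$ replaced by $R^2+2\epsilon$.

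\subsection{A two-sided comparison}

Let $\bs{\tilde\beta}$ solve (\ref{l1}) with the response $\bm y$ replaced by the $\ell_0$ fitted values $\bm X\bs\beta^S$. Its residual $\bm u=\bm X(\bs\beta^S-\bs{\tilde\beta})$ is due to shrinkage alone. The idea of comparing with such a noiseless fit is from \citet{vdg18}. Her Corollary 8.2 treats Gaussian errors, and requires the optimality conditions to have slack above the noise level outside a chosen set. Here any amount of slack is allowed.

\begin{theorem}\label{two}
Put $\tilde\theta_j=w_j-|\bs\chi_j'\bm u|$. For every design, response, $\nu>0$ and $\bm w\ge\bm 0$,
\[
\big|\,d-\|\bm u\|\,\big|~\le~\|\bm X(\bs{\hat\beta}-\bs{\tilde\beta})\|~\le~R(\bs{\tilde\theta}_{S^c}).
\]
\end{theorem}

\begin{proof}
The first bound is the triangle inequality. For the second, let $\bm v=\bs{\hat\beta}-\bs{\tilde\beta}$. Conditions (\ref{kkt}) for $\bs{\tilde\beta}$ give $\tilde\theta_j\ge0$, $\tilde\theta_j\tilde\beta_j=0$ and $\bm u'\bm X\bs{\tilde\beta}=P(\bs{\tilde\beta})$. In particular $\tilde\theta_j|\hat\beta_j|=\tilde\theta_j|v_j|$, so by (\ref{vi}),
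\[
\bm u'\bm X\bm v\le P(\bs{\hat\beta})-P(\bs{\tilde\beta})-\sum_j\tilde\theta_j|\hat\beta_j|\le\bm r'\bm X\bm v-\sum_{j\notin S}\tilde\theta_j|v_j|.
\]
Since $\bm X\bm v=\bm e+\bm u-\bm r$, this and (\ref{round2}) yield
\[
\|\bm X\bm v\|^2\le\bm e'\bm X\bm v-\sum_{j\notin S}\tilde\theta_j|v_j|\le R(\bs{\tilde\theta}_{S^c})\|\bm X\bm v\|.\qedhere
\]
\end{proof}

\noindent{\bf Remarks}

\rmk Applying (\ref{vi}) and (\ref{basic}) to the noiseless response gives $\|\bm u\|^2\le P(\bs\beta^S)$ and $\|\bm u\|\le B(\bm 0)$. The constant $B(\bm 0)$ does not involve $\tau$, whereas the cone in (\ref{taddy}) widens without limit as $\lambda\omega^{\min}_{S^c}$ falls to $\tau$.

\rmk Theorem \ref{two} can determine $d$ up to a relative error. Suppose $w_*=\min_{j\notin S}w_j>\tau$. Let $\psi_k$ be the largest singular value of any set of at most $k$ columns outside $S$, and take an integer $k\ge1$ with $k(w_*-\tau)^2\ge\psi_k^2\|\bm u\|^2$. Then
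\[
\big|\,d-\|\bm u\|\,\big|\le(\psi_k\tau/w_*)\,\|\bm u\|.
\]
Indeed, an index contributes to $R$ only if $\tilde\theta_j<\tau$, which forces $|\bs\chi_j'\bm u|>w_*-\tau$. By the choice of $k$ there are fewer than $k$ such indices. Each of them has $\tau-\tilde\theta_j/a_j\le\tau-\tau\tilde\theta_j/w_j=\tau|\bs\chi_j'\bm u|/w_j$, and summing squares gives the claim.

\subsection{Least favorable designs}

\begin{theorem}\label{sharp}
Fix a set $S$ such that $\bm X_S$ has full column rank and the vectors $\bm z_j$, $j\notin S$, are nonzero and mutually orthogonal. For every $\nu>0$, $\bm w\ge\bm 0$ and sign vector $\bs\varsigma$, there is a response for which (\ref{l0}) has a solution with support $S$ and signs $\bs\varsigma$, and
\begin{equation}\label{exact}
d^2=B_0^2+\sum_{j\notin S}\Big(\tau-\frac{w_j-|m_j|}{a_j}\Big)_+^2 .
\end{equation}
\end{theorem}

\begin{proof}
For $j\notin S$, choose $\sigma_j\in\{-1,1\}$ with $\sigma_jm_j=|m_j|$. The vectors $\bs\zeta_j=\sigma_j\bm z_j/a_j$ are orthonormal. Set
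\[
\bm e=\tau\sum_{j\notin S}\bs\zeta_j,\qquad\bm y=M\bm X_S\bs\varsigma+\bm e .
\]
The design has full column rank. A subset that omits a member of $S$ therefore has a residual sum of squares that diverges as $M\to\infty$. Adding $J\subseteq S^c$ to $S$ lowers the residual sum of squares by exactly $\tau^2|J|$, which leaves the objective unchanged. So for large $M$, the vector $\bs\beta^S$ equal to $M\bs\varsigma$ on $S$ and zero elsewhere solves (\ref{l0}).

Put $\rho_j=(w_j-|m_j|)/a_j$ and $v_j=\sigma_j(\tau-\rho_j)_+/a_j$ for $j\notin S$, and choose $\bm v_S$ so that $\bm H\bm X\bm v=-\bm u_0$. Then
\[
\bm X\bm v=-\bm u_0+\sum_{j\notin S}(\tau-\rho_j)_+\bs\zeta_j,\qquad
\bm r=\bm e-\bm X\bm v=\bm u_0+\sum_{j\notin S}\min(\tau,\rho_j)\bs\zeta_j .
\]
For $j\in S$ we have $\bs\chi_j'\bm r=w_j\varsigma_j$. As $\bm v$ does not depend on $M$, the sign of $\beta^S_j+v_j$ is $\varsigma_j$ for large $M$. For $j\notin S$ we have $\bs\chi_j'\bm r=\sigma_j\min(|m_j|+\tau a_j,\,w_j)$, which equals $\sigma_jw_j$ whenever $v_j\ne0$. Thus $\bs{\hat\beta}=\bs\beta^S+\bm v$ satisfies (\ref{kkt}), and $\|\bm X\bm v\|^2$ is the right side of (\ref{exact}).
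\end{proof}

\noindent{\bf Remarks}

\rmk For an orthonormal design, (\ref{exact}) reads $d^2=\lambda^2\|\bs\omega_S\|^2+\sum_{j\notin S}(\tau-\lambda\omega_j)_+^2$. This is the first bound in (\ref{mainineq}) at $\bs\theta=\bm w_{S^c}$, so Theorem \ref{main} is attained {\it for every weight vector}. Ties in (\ref{l0}) play no role: shrinking $\bm e$ slightly makes the $\ell_0$ solution unique and changes $d$ by arbitrarily little.

\rmk Consider any design with $a_j>0$ and $|m_j|\le w_j$ outside $S$. The choice $\theta_j=w_j-|m_j|$ makes $G\le0$ in (\ref{split}), so Theorem \ref{main} bounds $d^2$ by the right side of (\ref{exact}). That expression depends on the design only through $\bm X_S'\bm X$ and the column norms. It is therefore the {\it exact} worst case over all designs, with any number of rows, that share these quantities. Partial correlation among the excluded covariates can never raise it.

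\rmk The two terms in (\ref{headline}) cannot in general be added in squares. Take two unit columns with inner product $\sqrt{1-a^2}$, $S=\{1\}$, $A=\{2\}$ and $\bm w=(Da,0)'$ for any $D>0$. Then $\phi(L,S,A)=a$, and (\ref{headline}) says $d\le D+\tau$. Formula (\ref{exact}) gives $d^2=D^2a^2+(\tau+D\sqrt{1-a^2})^2$, which tends to $(D+\tau)^2$ as $a\to0$.

\section{Gamma lasso paths}\label{sec:path}

The gamma lasso of \citet{taddy17} takes a scale $0<\gamma<\infty$ and a grid $\lambda_1\ge\dots\ge\lambda_T>0$. It starts from $\bs{\hat\beta}^0=\bm 0$ and obtains $\bs{\hat\beta}^t$ by solving (\ref{l1}) with
\[
w^t_j=\lambda_t\omega^t_j,\qquad\omega^t_j=c'(|\hat\beta^{t-1}_j|)=\frac1{1+\gamma|\hat\beta_j^{t-1}|},\qquad c(b)=\gamma^{-1}\log(1+\gamma b).
\]
Each step is one iteration of the reweighting scheme of \citet{candes08} and \citet{zouli08}. Write $d_t=\|\bm X(\bs{\hat\beta}^t-\bs\beta^S)\|$.

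Guarantees for related algorithms and local solutions \citep{zhang10,wang14,loh15,feng19} limit how fast the slope of the penalty may fall, relative to a restricted eigenvalue. For the log penalty this means roughly $\gamma\lambda\lesssim\phi^2$, which is most restrictive at the start of the path. The results below need no such limit.

\subsection{Removing the shortfall term}

Theorem \ref{main} applies at every step, but here we can do without $R$ altogether. A small weight goes with a large coefficient, and their product $b\,c'(b)$ increases to $1/\gamma$. So a large false discovery still pays a penalty of about $\lambda/\gamma$, while its term in (\ref{round1}) is capped at $\tau^2/(4\kappa)$.

Fix $0<\kappa<1$ and $0<\alpha\le1$. Let $B_t$ be the shrinkage bias for penalties $\bm w^t$ at $\bs\theta=\alpha\bm w^t_{S^c}$, and put
\begin{equation}\label{mu}
\mu=\max_{b\ge0}\,(\tau-\kappa b)(1+\gamma b)=\tau+\frac{(\gamma\tau-\kappa)_+^2}{4\kappa\gamma}.
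\end{equation}

\begin{theorem}\label{path}
Suppose $\alpha\lambda_t\ge\mu$.
\begin{enumerate}
\item[(a)] If $\alpha\lambda_t\omega^t_j\ge\mu\,\omega^{t+1}_j$ for every $j\notin S$ with $\hat\beta^t_j\ne0$, then $d_t\le B_t/(1-\kappa)$. In particular, this holds at any step in which no coefficient outside $S$ decreases in absolute value.
\item[(b)] In general, let $\Lambda>0$ satisfy $\log(1+\gamma|\hat\beta^i_j|)\le\Lambda$ for all $j\notin S$ and $i\le t$, and define $q$ by $1/q=1+\{1-\mu/(\alpha\lambda_t)\}/\Lambda$. Then
\[
\sum_{i=1}^tq^{t-i}\,\frac{d_i^2}{\lambda_i}~\le~\frac1{(1-\kappa)^2}\sum_{i=1}^tq^{t-i}\,\frac{B_i^2}{\lambda_i}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the biases appearing in each claim are finite. By (\ref{mu}), $\tau b-\kappa b^2\le\mu\,b\,c'(b)$ for $b\ge0$. The right side is increasing in $b$, so $g_\kappa(a_jb)\le\mu\,b\,c'(b)$. Write $b^i_j=|\hat\beta^i_j|$ and $N_i=\sum_{j\notin S}b^i_j\,c'(b^i_j)=\sum_{j\notin S}b^i_j\omega^{i+1}_j$. Combining (\ref{basic}), (\ref{round1}) and the definition of $B_i$ gives
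\begin{equation}\label{onestep}
(1-\kappa)d_i^2-B_id_i\le\mu N_i-\alpha\lambda_i\sum_{j\notin S}\omega^i_jb^i_j .
\end{equation}
Under the condition in (a), the right side is nonpositive at $i=t$. This proves (a).

For (b), let $h(b)=c(b)-b\,c'(b)\ge0$ and $V_i=\sum_{j\notin S}h(b^i_j)$, so that $V_0=0$. Concavity of $c$ gives $c(b)\le h(b_0)+c'(b_0)b$ for all $b,b_0\ge0$. Taking $b=b^i_j$ and $b_0=b^{i-1}_j$ and summing,
\[
\sum_{j\notin S}\omega^i_jb^i_j\ge N_i+V_i-V_{i-1}.
\]
Substituting into (\ref{onestep}),
\begin{equation}\label{lyap}
\frac{(1-\kappa)d_i^2-B_id_i}{\alpha\lambda_i}\le V_{i-1}-V_i-\Big(1-\frac\mu{\alpha\lambda_i}\Big)N_i .
\end{equation}
With $x=1+\gamma b$, the inequality $\log x\le x-1$ yields
\[
\gamma h(b)=\log x-(1-1/x)\le(1-1/x)\log x=\gamma\,b\,c'(b)\log x .
\]
Hence $V_i\le\Lambda N_i$. Since $\lambda_i\ge\lambda_t$, the right side of (\ref{lyap}) is at most $V_{i-1}-V_i/q$. Multiply by $q^{t-i}$ and sum over $i\le t$. These upper bounds telescope to $-V_t/q\le0$, leaving
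\[
(1-\kappa)\sum_iq^{t-i}d_i^2/\lambda_i\le\sum_iq^{t-i}B_id_i/\lambda_i .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A guarantee that does not condition on the weights}

The quantities $B_i$ and $\Lambda$ in Theorem \ref{path} still depend on the realized path. Inequality (\ref{lyap}) also limits how many weights can become small, and this lets us bound both in advance.

\begin{corollary}\label{apriori}
Let $s\ge1$ and $\lambda_t=\delta^{t-1}\lambda_1$ with $0<\delta<1$. For an integer $k$, put
\[
\phi_k=\min_{A\subseteq S^c,\,|A|\le k}\phi(4,S\cup A),\qquad
\Lambda=\log\Big(1+\frac{\gamma\lambda_1\sqrt{s+k}}{\phi_k^2}\Big),\qquad
q_0=\frac{2\Lambda}{2\Lambda+1}.
\]
Suppose $\phi_k>0$ and $k\phi_k^2\ge(5\Lambda+3)\gamma\lambda_1s$. Then at every step with $\lambda_t\ge4(\sqrt{2\nu}+\gamma\nu)$,
\begin{equation}\label{pathbound}
d_t^2\le\frac{4\lambda_t^2}{\phi_k^2}\sum_{i=1}^t\Big(\frac{q_0}{\delta}\Big)^{t-i}\|\bs\omega^i_S\|^2 .
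\end{equation}
If $\delta>q_0$, the right side is at most $4\lambda_t^2s/\{\phi_k^2(1-q_0/\delta)\}$.
\end{corollary}

\begin{proof}
Take $\alpha=\kappa=1/2$. Then $\mu\le\tau+\gamma\nu$, so for $i\le t$ we have $\mu/(\alpha\lambda_i)\le1/2$ and $\tau\le\lambda_i/4$. Let $A_i=\{j\notin S:\omega^i_j<1/2\}$ and $K=\lambda_1s/\phi_k^2$. We show by induction that
\[
|A_i|\le k\qquad\text{and}\qquad V_{i-1}\le2\Lambda K .
\]
Both hold at $i=1$. Suppose they hold at some $i\le t$.

First we bound the coefficients. Let $\bm v=\bs{\hat\beta}^i-\bs\beta^S$ and $U=S\cup A_i$. Taking all $\theta_j=\tau$ in (\ref{round2}) gives $\bm e'\bm X\bm v\le\tau|\bm v_{S^c}|$, so (\ref{basic}) implies
\[
d_i^2+(\lambda_i/4)|\bm v_{U^c}|\le\lambda_i|\bm v_U|\le\lambda_i\sqrt{|U|}\,\|\bm v_U\|.
\]
Thus $\bm v$ lies in the cone of $\phi(4,U)$, and $\phi_k^2\|\bm v\|^2\le d_i^2\le\lambda_1\sqrt{s+k}\,\|\bm v\|$. It follows that $\log(1+\gamma b^i_j)\le\Lambda$ for $j\notin S$, and hence $V_i\le\Lambda N_i$.

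Next we bound the bias. For any $\bm v$, the expression in braces defining $B_i$ is at most $\lambda_i(\|\bs\omega^i_S\|\|\bm v_S\|-|\bm v_{U^c}|/4)$. As $\|\bs\omega^i_S\|\le\sqrt s$, this can be positive only in the cone of $\phi(4,S,A_i)\ge\phi_k$. Therefore
\begin{equation}\label{Bi}
B_i\le\lambda_i\|\bs\omega^i_S\|/\phi_k .
\end{equation}

The left side of (\ref{lyap}) is now at least $-B_i^2/\lambda_i\ge-K$, so
\[
V_i+N_i/2\le V_{i-1}+K\le(2\Lambda+1)K .
\]
Together with $V_i\le\Lambda N_i$, this gives $V_i\le2\Lambda K$. Each $j\in A_{i+1}$ has $x=1+\gamma b^i_j>2$, and its contribution to $\gamma(V_i+N_i/2)$ is $\log x-(1-1/x)/2\ge\log2-1/4>2/5$. So $|A_{i+1}|\le\frac52(2\Lambda+1)\gamma K\le k$, and the induction is complete.

Theorem \ref{path}(b) therefore applies with this $\Lambda$, and its $q$ is at most $q_0$. Keep only the term $i=t$ on the left and insert (\ref{Bi}) on the right to get (\ref{pathbound}). The last claim follows by summing a geometric series.
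\end{proof}

\noindent{\bf Remarks}

\rmk Bound (\ref{pathbound}) has the form of (\ref{taddy}), with $\|\bs\omega_S\|^2$ replaced by a sum over earlier steps that is discounted when $\delta>q_0$. It still rewards small weights on $S$, and the weights outside $S$ do not appear. The price of greater concavity $\gamma\lambda_1$ is a restricted eigenvalue of higher order $k$ and a logarithmic increase in $\Lambda$. For a grid of 100 steps down to $0.01\lambda_1$, we have $\delta>q_0$ whenever $\Lambda\le10$.

\rmk A stationary point of $\frac12\|\bm y-\bm X\bs\beta\|^2+\lambda\sum_jc(|\beta_j|)$ solves (\ref{l1}) with its own weights $\omega_j=c'(|\hat\beta_j|)$. The right side of (\ref{onestep}) is then nonpositive once $\alpha\lambda\ge\mu$. So {\it every} stationary point satisfies $d\le B(\alpha\bm w_{S^c})/(1-\kappa)$ at such $\lambda$.

\rmk For stationary points the level (\ref{mu}) is exact as $\kappa\to1$, where it tends to $\mu_*=\tau+(\gamma\tau-1)_+^2/(4\gamma)$. Suppose $S$ is empty and take $\alpha=1$, so that $B=0$. If $\lambda>\mu_*$, the previous remark gives $d=0$ at every stationary point on every design. If $0<\lambda<\mu_*$, take one unit column and $\bm y=\tau\bs\chi_1$. Then zero solves (\ref{l0}), but $(\tau-b)(1+\gamma b)=\lambda$ has a root $b>0$, and this is a stationary point with $d=b$.

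\rmk \citet{taddy17} suggests that larger $\gamma$ can be used when $n$ is large or the error variance $\sigma^2$ is small. For the $C_p$ oracle, with $\nu=\sigma^2/n$, the range of penalties in Corollary \ref{apriori} quantifies this: it is $\lambda_t\ge4(\sigma\sqrt{2/n}+\gamma\sigma^2/n)$.

\section{Discussion}\label{sec:disc}

A weighted-$\ell_1$ fit can stay close to the $\ell_0$ fit even when some of its weights are badly chosen. Provided the coefficients on the $\ell_0$ support remain identified, under-penalized covariates add at most the norm of their shortfalls to the shrinkage bias, and this price cannot be lowered. Our results concern squared-error loss and in-sample prediction. We do not claim that the constants or the logarithm in Corollary \ref{apriori} are optimal, and that corollary does not cover the greedy limit $\gamma=\infty$.

\end{document}
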